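# A Sampling Theorem for Blindly Identifying and Tracking Drifting Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation matrices of nodal data reveal a static directed network when its exogenous inputs change in power from one time window to the next. This paper treats linear structural equation models in which every edge weight may also change in every window. Feedback is allowed, and the inputs are uncorrelated with unknown variances. Suppose each weight is a combination of $K\ge2$ polynomial or cosine basis functions of time. Then almost every such model is determined by $M$ correlation matrices if and only if $M\ge 2K+1$. The threshold does not depend on the number of nodes $N$, and no permutation ambiguity remains. A generic model on a sparser graph is the unique explanation with the fewest coefficients. For cosine bases, adjacency matrices of spectral norm at most $\rho<1$, and variances in a fixed positive range, order $K\log N$ windows are necessary for dimension-free stability. They are also sufficient when the variances are suitably diverse. Under the same conditions, a blind polynomial-time batch algorithm converges geometrically to every such network, starting from the empty graph.

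## I. Introduction

Directed dependencies among stocks, genes or brain regions must usually be inferred from signals measured at the nodes. Structural equation models (SEMs) orient these dependencies with the help of exogenous inputs, but the inputs are seldom observed. Shen, Baingana and Giannakis [1] showed that their variances can serve instead. Correlation matrices from successive windows form a tensor, and its parallel factor (PARAFAC) decomposition contains the topology.

The identifiability theorems of [1] concern a static network and at least partly known variances. That work also proposes a tracker for changing networks and reports successful blind experiments, with no guarantee for either; see also the recent survey [2]. Once the network moves, the tensor slices no longer share a factor, so PARAFAC uniqueness does not apply. A single slice leaves an entire orthogonal matrix undetermined. It is therefore unclear whether changes of the network can be separated from changes of its unobserved inputs.

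The present paper shows that they can, and determines how many windows this takes.

1. **Exact threshold.** With $K\ge2$ temporal degrees of freedom per edge, $2K+1$ windows are necessary and sufficient for generic blind identifiability (Corollary 1). Theorem 1 allows an unknown graph and unknown edge-dependent orders, and compares against models with no more coefficients. In that setting, the permutation ambiguity disappears exactly when every directed cycle contains a drifting edge.
2. **Stable threshold.** For band-limited networks of spectral norm at most $\rho<1$ and variances in a fixed range, dimension-free stability takes order $K\log N$ windows (Theorems 2 and 3, Proposition 2). Sufficiency needs a quantitative form of the Kruskal-rank condition of [1] on the variances. It needs no genericity of the network.
3. **Global recovery.** Under the same conditions, a polynomial-time algorithm converges to the true trajectory. It tolerates small errors in the correlation matrices and in the drift model (Theorem 4).

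For static models, identification from changing variances goes back to [3], [4]. The resulting permutation ambiguity of cyclic networks is described in [5], and [6] removes it by bounding products of weights along cycles. Perturbation guarantees for static decompositions appear in [7], [8].

Existing results for changing networks hold other parts of the model fixed. The switched SEMs of [9] have observed inputs. The varying-coefficient models of [10], reviewed in [11], have an invariant noise covariance, and their cycles must be disjoint. Structural vector autoregressions with breaks are identified, in general locally, through prescribed restrictions within and across regimes [12]. The closest models are the linearly and periodically varying mixtures of [13], [14], where a basis expansion is fitted to second-order statistics. Dynamic component analysis [15] keeps the separating vectors of interest constant. To my knowledge, none of these works gives a window threshold or a global recovery guarantee when all weights and all unknown variances change together.

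Several proof ideas have precedents. Deducing global uniqueness from tangent spaces at a generic point is familiar from rigidity theory [16] and tensor identifiability [17]. The static subroutine combines the approximate commutant of [18] with the subspace power iteration of [19]. The outer loop is a nonlinear relative of the iterative reconstruction of band-limited signals [20].

Section II sets up the model, and Section III develops the static subroutine. Section IV proves the identifiability results, and Section V analyzes the tracker. Auxiliary proofs are in the Appendix.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The operator $\operatorname{off}(\cdot)$ zeroes the diagonal, and $[X,Y]:=XY-YX$. For a matrix sequence $X=(X_m)$, set
$$\nabla X_m:=X_{m+1}-X_m,\qquad \|X\|_{\rm av}^2:=\frac1M\sum_m\|X_m\|_F^2,$$
where the sum runs over the indices at which $X_m$ is defined. The average over $m\in J$ is written $\langle\cdot\rangle_J$. The relation $\lesssim$ hides constants that depend only on the parameters $\rho,\kappa$ of Section III.

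## II. Preliminaries and Problem Statement

Consider $N\ge2$ nodes observed over windows $m=1,\dots,M$. In window $m$,
$$y_t=A_my_t+B_mx_t .$$
The entry $a_{ij}(m)$ of $A_m$ is the weight of the edge from $j$ to $i$. The following is assumed throughout.

**(as0)** $A_m$ has zero diagonal, $W_m:=I-A_m$ is invertible, and $B_m$ is diagonal and invertible. The entries of $x_t$ have zero mean and are uncorrelated, with positive variances that are constant within each window.

Let $\sigma_{im}$ be the variance of $[B_mx_t]_i$, and let $\Sigma_m:=\operatorname{Diag}(\sigma_{1m},\dots,\sigma_{Nm})$. The correlation matrix of $y_t$ in window $m$ is
$$R_m=W_m^{-1}\Sigma_mW_m^{-\top}.\tag{1}$$

Drift is described by known subspaces
$$\{0\}=\mathcal U_0\subset\mathcal U_1\subset\dots\subset\mathcal U_{M-1}\subset\mathbb R^M,\qquad \dim\mathcal U_K=K .$$
Here $\mathcal U_1$ consists of the constants, and the *Haar property* holds: a nonzero element of $\mathcal U_K$ has at most $K-1$ zeros. One example is given by polynomials of degree less than $K$, sampled at distinct times. Another is the band-limited family
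$$\mathcal U_K=\operatorname{span}\{(\cos k\theta_m)_{m=1}^M:0\le k<K\},\qquad \theta_m:=\pi(m-\tfrac12)/M,\tag{2}$$
whose elements are polynomials in $\cos\theta_m$.

An *order pattern* is an array $\mathbf K=(K_{ij})_{i\ne j}$ with entries in $\{0,\dots,M-1\}$. Order zero means an absent edge, order one a constant edge, and higher order a drifting edge. Put $|\mathbf K|:=\sum K_{ij}$. Let $\mathcal X(\mathbf K)$ be the set of models $(A,\sigma)$ that obey (as0) and have $a_{ij}\in\mathcal U_{K_{ij}}$. It is an open subset of a vector space of dimension $|\mathbf K|+NM$.

**Problem statement.** Recover $A_1,\dots,A_M$ from $R_1,\dots,R_M$, or from estimates of them, without knowing the variances or the edge set.

## III. Tensor Factorization over a Nearly Static Block

The quantitative results use the following assumptions. Section IV-A needs none of them.

**(as1)** $\|A_m\|\le\rho$ for all $m$, where $0<\rho<1$.

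**(as2)** $1/\kappa\le\sigma_{im}\le\kappa$ for all $i,m$, where $\kappa>1$.

**(as3)** The windows are partitioned into blocks of at most $b$ consecutive windows. For some $\gamma\in(0,1]$, every block $J$ satisfies
$$\big\langle(p\,\sigma_{im}+q\,\sigma_{jm})^2\big\rangle_J\ge\gamma^2(p^2+q^2)\qquad\text{for all }i\ne j\text{ and }p,q\in\mathbb R.\tag{3}$$

Condition (3) says that no two variance profiles are nearly proportional on $J$. It is the condition "Kruskal rank at least two" of [1], in the robust sense of [7].

Algorithm 1 factorizes a block whose slices approximately share one network. Set $\beta:=1/(16\kappa^2)$. The constant $\eta>0$ depends only on $\rho,\kappa$ and is fixed in Appendix A.

> **Algorithm 1: Blind factorization of one block**
>
> **Input:** symmetric matrices $\{Y_m\}_{m\in J}$ and an iteration count $T$.
>
> **S1. Whitening.** Set $S:=\langle Y_m\rangle_J^{-1/2}$ and $X_m:=SY_mS$.
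>
> **S2. Subspace estimation.** On symmetric matrices, define $\mathcal D(P):=(|J|^{-1/2}[X_m,P])_{m\in J}$. Let $\widehat\Pi$ project onto the right singular vectors of $\mathcal D$ that belong to its $N$ smallest singular values.
>
> **S3. Initialization.** For each node $i$, put $v_i:=Se_i/\|Se_i\|$. Let $\mathcal E_i$ be spanned by the eigenvectors of $\widehat\Pi(v_iv_i^\top)$ with eigenvalue at least $\beta/2$. In an $\eta$-net of the unit sphere of $\mathcal E_i$, find $u$ such that $\|\widehat\Pi(uu^\top)\|_F\ge1-4\eta$ and the largest entry of $Su$ in magnitude is the $i$th.
>
> **S4. Refinement.** Replace $u$ by the normalization of $\widehat\Pi(uu^\top)u$, and do this $T$ times. Set row $i$ of $I-\widetilde A$ to $(Su)^\top/[Su]_i$.

**Proposition 1.** *There is $c=c(\rho,\kappa)>0$ with the following property. Let $A$ have zero diagonal and $\|A\|\le\rho$, and put $W=I-A$. Let*
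$$Y_m=W^{-1}\Sigma_mW^{-\top}+E_m,\qquad m\in J,$$
*where the variances obey (as2) and (3), and $\max_m\|E_m\|\le c\gamma$. Then every step of Algorithm 1 is well defined, $\dim\mathcal E_i\le4/\beta$, and*
$$\|\widetilde A-A\|_F\lesssim\gamma^{-1}\big\langle\|E_m\|_F^2\big\rangle_J^{1/2}+\sqrt N\,2^{-T}.$$

**Proof:** See Appendix A.

The nets in S3 thus have size bounded in terms of $\rho,\kappa$. The factor multiplying the perturbation does not grow with $N$, which is what will make the tracker a contraction.

## IV. Identifiability of Drifting Topologies

### A. Identifiability from the fewest windows

**Theorem 1.** *Let $\mathbf K$ be an order pattern with*
$$M\ge K_{ij}+K_{ji}+1\qquad\text{for all }i\ne j.\tag{4}$$
*Suppose no directed cycle consists entirely of edges of order one. Then Lebesgue-almost every $(A,\sigma)\in\mathcal X(\mathbf K)$ has the following property: if $|\mathbf K'|\le|\mathbf K|$ and $(A',\sigma')\in\mathcal X(\mathbf K')$ yields the same $R_1,\dots,R_M$, then $(A',\sigma')=(A,\sigma)$.*

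*If some directed cycle consists of edges of order one, this property fails almost everywhere.*

The competing model need not be generic, close to the true one, supported on the same graph, or subject to (4).

**Proof:** Fix a basis adapted to the chain of spaces $\mathcal U_K$, and let $\mathbb F\subset\mathbb R$ be the countable field generated by its entries. Let $\vartheta$ collect the $n:=|\mathbf K|+NM$ coordinates of $(A,\sigma)$. Call $\vartheta$ *generic* if these coordinates are algebraically independent over $\mathbb F$. Almost every $\vartheta$ is generic. The map $\vartheta\mapsto R:=(R_m)$ is rational over $\mathbb F$.

The starting point is that the linearized problem remains determined after any one window is discarded.

**Lemma 1.** *Assume (4), let $\vartheta$ be generic, and fix $m$. A tangent vector $(\dot A,\dot\sigma)$ to $\mathcal X(\mathbf K)$ at $\vartheta$ with $\dot R_l=0$ for all $l\ne m$ has $\dot A=0$.*

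**Proof:** See Appendix B.

*Step 1: the competitor is generic too.* By Lemma 1 and (1), $\dot R=0$ forces $\dot A=0$ and then $\dot\sigma=0$. The Jacobian therefore has rank $n$. By the Jacobian criterion, $\mathbb F(R)$ has transcendence degree $n$ over $\mathbb F$, so $\mathbb F(\vartheta)$ is algebraic over $\mathbb F(R)$.

Let $\vartheta'$ be the coordinates of a competitor. There are at most $n$ of them, and $\mathbb F(R)\subset\mathbb F(\vartheta')$. Hence there are exactly $n$, and they are algebraically independent. Moreover, $\mathbb F(\vartheta,\vartheta')$ is algebraic over $\mathbb F(\vartheta')$.

*Step 2: the factors agree in each window.* Fix a node $k$ and a window $m$. By Step 1, $\partial:=\partial/\partial\sigma'_{km}$ is a well-defined derivation of $\mathbb F(\vartheta')$. Derivations extend along algebraic extensions in characteristic zero, so $\partial$ extends to $\mathbb F(\vartheta,\vartheta')\subset\mathbb R$.

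Let $\alpha$ be column $k$ of $(W'_m)^{-1}$. Applying $\partial$ to (1) for the competitor gives
$$\partial R_m=\alpha\alpha^\top,\qquad \partial R_l=0\quad(l\ne m).$$
By the chain rule, the real vector $\partial\vartheta$ is a tangent vector at $\vartheta$ with this image. Lemma 1 yields $\partial A=0$. Applying $\partial$ to (1) for the true model now gives
$$(W_m\alpha)(W_m\alpha)^\top=\partial\Sigma_m .$$
The right side is diagonal, so $W_m\alpha$ has exactly one nonzero entry.

This holds for every $k$, so $W_m(W'_m)^{-1}$ is a scaled permutation matrix. Since $W'_m$ has unit diagonal, there are permutations $\pi_m$ with
$$[W'_m]_{ij}=\frac{[W_m]_{\pi_m(i),j}}{[W_m]_{\pi_m(i),i}},\tag{5}$$
and all these denominators are nonzero.

*Step 3: drift removes the permutations.* Suppose some $\pi_{m_0}$ is not the identity. Because the denominators in (5) are nonzero, each nontrivial cycle of $\pi_{m_0}$ is a directed cycle of the network. Hence there are $i$ and $p=\pi_{m_0}(i)\ne i$ with $K_{pi}\ge2$. Write $f:=a_{pi}$.

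The hyperplane $\mathcal U_{M-1}$ has a normal vector $(c_m)\in\mathbb F^M$. No $c_m$ vanishes, since by the Haar property $\mathcal U_{M-1}$ contains no coordinate vector. By (5), $a'_{ip}(m)=1/f(m)$ when $\pi_m(i)=p$. For the other $m$, the expression for $a'_{ip}(m)$ does not involve row $p$ of $A$. The condition $a'_{ip}\in\mathcal U_{M-1}$ therefore reads
$$\sum_{m:\,\pi_m(i)=p}\frac{c_m}{f(m)}+g=0,\tag{6}$$
where $g$ is a rational function over $\mathbb F$ of the other rows.

By genericity, (6) is an identity of rational functions. The linear forms $f\mapsto f(m)$ are pairwise non-proportional, by the Haar property of $\mathcal U_2\subset\mathcal U_{K_{pi}}$. So the pole along $f(m_0)=0$ cannot cancel, which is a contradiction. Thus $A'=A$, and (1) gives $\sigma'=\sigma$.

*Step 4: constant cycles.* Suppose a cycle consists of edges of order one. Let $\pi$ send each node of the cycle to its successor and fix all other nodes. Define $W'$ by (5) with $\pi_m=\pi$, and put $\sigma'_{im}:=\sigma_{\pi(i),m}/[W_m]_{\pi(i),i}^2$. The correlation matrices are unchanged. Rows have only been permuted and divided by constants, so $|\mathbf K'|=|\mathbf K|$. For $i$ on the cycle, $a'_{i,\pi(i)}=1/a_{\pi(i),i}$, which generically differs from $a_{i,\pi(i)}$. ∎

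**Corollary 1 (sampling theorem).** *Let $2\le K<M$, and consider all models with $a_{ij}\in\mathcal U_K$ for every $i\ne j$. Almost every model in this class is determined within the class by $R_1,\dots,R_M$ if and only if*
$$M\ge2K+1 .$$

**Proof:** Sufficiency is Theorem 1 with $K_{ij}=K'_{ij}=K$. Necessity is proved in Appendix C. ∎

**Remark 1.** A static network with a cycle always has a blind twin, by Step 4; this is the ambiguity described in [5]. Theorem 1 shows that one drifting edge per cycle removes it, with no side information and no bound on the weights. For a graph without reciprocal edges whose edges all have order $K\ge2$, condition (4) asks only for $M\ge K+1$.

### B. Stable identifiability without genericity

Theorem 1 excludes a null set and says nothing about conditioning. Both limitations can be removed with more windows. From now on, $\mathcal U_K$ is the cosine space (2), with $1\le K<M$. Define the bandwidth $\Omega:=\pi K/M$ and the compact convex set
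$$\mathcal K:=\{A:\ a_{ii}=0,\ \ a_{ij}\in\mathcal U_K,\ \ \|A_m\|\le\rho\ \text{ for all }m\}.$$

**Theorem 2.** *There is $c=c(\rho,\kappa)>0$ with the following property. Let $A\in\mathcal K$, let $\sigma$ obey (as2) and (as3), and suppose $b\,\Omega\le c\gamma$. Then for every $A'\in\mathcal K$ and all positive $\sigma'$, with correlation matrices $R'$,*
$$\|A-A'\|_{\rm av}\lesssim\gamma^{-1}\|R-R'\|_{\rm av}.$$
*In particular, $R$ determines $A$ within $\mathcal K$.*

The proof uses two lemmas. The first shows that the motion of one network *relative to another* is small in proportion to their difference. Let $J(l)$ denote the block containing $l$. Call a sequence *slow* if it obeys (as1) and $\|\nabla A_m\|\le2\Omega$ for all $m$.

**Lemma 2.** *Let $\Omega\le1$.*

*(a) Every $A\in\mathcal K$ is slow. Every matrix sequence $X$ with entries in $\mathcal U_K$ satisfies $\|\nabla X\|_{\rm av}\le\Omega\|X\|_{\rm av}$.*

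*(b) Let $A,A'$ be slow, $\Delta:=A-A'$ and $C_m:=W'_mW_m^{-1}$. Then $\|C_m-C_l\|\lesssim b\,\Omega$ for $m\in J(l)$, and*
$$\Big(\frac1M\sum_l\big\langle\|C_m-C_l\|_F^2\big\rangle_{J(l)}\Big)^{1/2}\lesssim b\,\big(\|\nabla\Delta\|_{\rm av}+\Omega\|\Delta\|_{\rm av}\big).$$

**Proof:** See Appendix D.

**Lemma 3.** *Let $A,A'$ be matrices with zero diagonal and spectral norm at most $\rho$, and put $C:=(I-A')(I-A)^{-1}$. If $Z$ is diagonal with independent uniform signs, then*
$$\|A-A'\|_F^2\lesssim\mathbb E\,\|\operatorname{off}(C^{-1}ZC)\|_F^2 .$$

**Proof:** See Appendix E.

**Proof of Theorem 2:** Take $c\le1$, so that $\Omega\le1$. Use the notation of the two lemmas, and put $P_m:=C_m^{-1}ZC_m$. By (1),
$$C_m\Sigma_mC_m^\top=\Sigma'_m+W'_m(R_m-R'_m)W_m'^{\top}.$$
Since $Z$ commutes with $\Sigma'_m$, the competitor's variances drop out of
$$P_m\Sigma_m-\Sigma_mP_m^\top=C_m^{-1}\big[Z,\;W'_m(R_m-R'_m)W_m'^{\top}\big]C_m^{-\top}.$$
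The norms of $C_m^{\pm1}$ are at most $2/(1-\rho)$. So this matrix has Frobenius norm $\lesssim\|R_m-R'_m\|_F$, and also $\|P_m-P_l\|_F\lesssim\|C_m-C_l\|_F$.

Entry $(i,j)$ of $P_l\Sigma_m-\Sigma_mP_l^\top$ is $[P_l]_{ij}\sigma_{jm}-[P_l]_{ji}\sigma_{im}$. Hence (3) gives
$$
\begin{aligned}
\gamma^2\|\operatorname{off}(P_l)\|_F^2&\le\big\langle\|P_l\Sigma_m-\Sigma_mP_l^\top\|_F^2\big\rangle_{J(l)}\\
&\lesssim\big\langle\|R_m-R'_m\|_F^2+\|C_m-C_l\|_F^2\big\rangle_{J(l)}.
\end{aligned}
$$
Take the expectation over $Z$, apply Lemma 3, and average over $l$. The entries of $\Delta$ lie in $\mathcal U_K$, so Lemma 2 yields
$$\gamma^2\|\Delta\|_{\rm av}^2\lesssim\|R-R'\|_{\rm av}^2+b^2\Omega^2\|\Delta\|_{\rm av}^2 .$$
For small $c$, the last term is absorbed into the left side. ∎

### C. The number of windows needed for stability

Blocks of logarithmic length suffice for (as3).

**Proposition 2.** *Fix a non-constant probability law on $[1/\kappa,\kappa]$. There are $\gamma,C_1>0$, depending only on this law and $\kappa$, such that the following hold.*

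*(a) If $M\ge C_1\log(NM)$, independent variances drawn from this law obey (as3) with $b\le C_1\log(NM)$, with probability at least $1-1/(NM)$.*

*(b) If $M\ge C_1\log N$, some choice of variances obeys (as2) and (as3) with $b\le C_1\log N$.*

*In both cases the partition into blocks can be fixed in advance.*

**Proof:** See Appendix F.

Theorem 2 thus holds with a stability constant independent of $N,K,M$ once $M$ is a large enough multiple of $K\log N$, for suitable variances. For random variances, a multiple of $K\log(NM)$ suffices. No choice of bounded variances can avoid the factor $\log N$.

**Theorem 3.** *Let $\sigma$ obey (as2), and let $R$ be generated by $\sigma$ and the empty network. Let $\Gamma\ge1$. Suppose $\|A'\|_{\rm av}\le\Gamma\|R-R'\|_{\rm av}$ for every $A'\in\mathcal K$ driven by the same variances. Then*
$$M\ge\frac{K\log N}{16\kappa\Gamma\,\log\lceil2\kappa\Gamma\rceil}.$$

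**Proof:** Fix $i\ne j$ and $f\in\mathcal U_K$. Take $a'_{ij}=-a'_{ji}=\epsilon f$, with all other weights zero. To first order in $\epsilon$, the only nonzero entries of $R'_m-R_m$ are $(i,j)$ and $(j,i)$, and both equal $\epsilon(\sigma_{jm}-\sigma_{im})f(m)$. Letting $\epsilon\to0$ gives
$$\|f\|\le\Gamma\,\|(\sigma_i-\sigma_j)f\|,\tag{7}$$
where the product is entrywise.

Put $\tau:=1/(8\kappa\Gamma)$ and $\ell:=\min\{M,\lceil M/(\tau K)\rceil\}$. There are a nonzero $h$ supported on the first $\ell$ windows and an $f\in\mathcal U_K$ with $\|h-f\|\le\tau\|h\|$. Indeed, if $\ell=M$, take both to be the same constant. Otherwise take $h(m):=\max\{\ell+1-m,0\}$, and let $f$ be its orthogonal projection onto $\mathcal U_K$. Then $\|\nabla h\|\le\sqrt3\|h\|/\ell$, and inequality (14) of Appendix D gives the claim.

Suppose two nodes satisfy $|\sigma_{im}-\sigma_{jm}|\le1/(2\Gamma)$ for all $m\le\ell$. The right side of (7) is then at most $(\frac12+\frac18)\|h\|$, while the left side is at least $\frac78\|h\|$. So no such pair exists.

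Divide $[1/\kappa,\kappa]$ into $\lceil2\kappa\Gamma\rceil$ equal intervals. The pigeonhole principle gives $N\le\lceil2\kappa\Gamma\rceil^{\ell}$. Since $\ell\le2M/(\tau K)$, the bound follows. ∎

## V. Tracking Drifting Network Topologies

Treating the network as constant on a block leaves a bias, even with exact correlations. Algorithm 2 removes this bias. It uses the current trajectory estimate to transport all slices of a block to one window, and then factorizes them. Only the motion of the *estimation error* remains as a perturbation.

> **Algorithm 2: Drift-compensated topology tracking**
>
> **Input:** symmetric estimates $\widehat R_1,\dots,\widehat R_M$, the blocks, $K$, $\rho$, $\kappa$ and $T$.
>
> Set $\widehat A:=0$. Repeat S1–S3 for $T$ rounds, with $\widehat W_m:=I-\widehat A_m$.
>
> **S1. Transport.** For each window $l$ and each $m\in J(l)$, form
> $$Y_m^{(l)}:=(\widehat W_l^{-1}\widehat W_m)\,\widehat R_m\,(\widehat W_l^{-1}\widehat W_m)^\top .$$
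>
> **S2. Factorization.** For each $l$, run Algorithm 1 on $\{Y^{(l)}_m\}_{m\in J(l)}$ to obtain $\widetilde A_l$.
>
> **S3. Projection.** Replace $\widehat A$ by the projection of $\widetilde A$ onto $\mathcal K$ in the norm $\|\cdot\|_{\rm av}$. Any point of $\mathcal K$ within $2^{-T}$ of this projection may be used.

Each round uses polynomially many matrix products and spectral decompositions of polynomial size. It also solves one convex quadratic program with semidefinite constraints. For fixed $\rho,\kappa$, the arithmetic cost is therefore polynomial in $N,M,T$, with exponents that do not depend on $\rho,\kappa$.

The true trajectory need not be exactly band-limited. Measure its mismatch by
$$\xi:=\min_{A^\circ\in\mathcal K}\Big(\|A-A^\circ\|_{\rm av}+\Omega^{-1}\|\nabla(A-A^\circ)\|_{\rm av}\Big).$$

**Theorem 4.** *There is $c=c(\rho,\kappa)>0$ with the following property. Let $A$ be slow, let $\sigma$ obey (as2) and (as3), and suppose*
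$$b\,\Omega\le c\gamma,\qquad\max_m\|\widehat R_m-R_m\|\le c\gamma .$$
*Then the output of Algorithm 2 satisfies*
$$\|\widehat A-A\|_{\rm av}\lesssim\sqrt N\,2^{-T}+\gamma^{-1}\|\widehat R-R\|_{\rm av}+\xi .\tag{8}$$
*In particular, with exact correlations the error tends to zero geometrically for every $A\in\mathcal K$.*

**Proof:** Take $c\le1$. Every iterate $\widehat A$ lies in $\mathcal K$ and is therefore slow. Put $C_m:=\widehat W_mW_m^{-1}$. The transported factor is
$$\widehat W_l^{-1}\widehat W_mW_m^{-1}=W_l^{-1}+\widehat W_l^{-1}(C_m-C_l).$$
Hence $Y_m^{(l)}=W_l^{-1}\Sigma_mW_l^{-\top}+E_m^{(l)}$, where
$$\|E_m^{(l)}\|\lesssim\|C_m-C_l\|+\|\widehat R_m-R_m\|,$$
and the same inequality holds in the Frobenius norm.

By Lemma 2(b), $\|E_m^{(l)}\|\lesssim c\gamma$. For small $c$, Proposition 1 thus applies in every round, however far $\widehat A$ is from $A$. Square its conclusion, average over $l$, and use Lemma 2(b) with $\Delta:=A-\widehat A$. This gives
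$$\|\widetilde A-A\|_{\rm av}\lesssim\frac b\gamma\big(\|\nabla\Delta\|_{\rm av}+\Omega\|\Delta\|_{\rm av}\big)+\zeta,\tag{9}$$
where $\zeta:=\gamma^{-1}\|\widehat R-R\|_{\rm av}+\sqrt N2^{-T}$.

Let $A^\circ$ attain $\xi$, and put $d:=\|\widehat A-A^\circ\|_{\rm av}$. Applying Lemma 2(a) to $\widehat A-A^\circ$ shows that
$$\|\nabla\Delta\|_{\rm av}+\Omega\|\Delta\|_{\rm av}\le\Omega(2d+\xi).$$
Projection onto $\mathcal K$ does not increase the distance to $A^\circ$. So, for small $c$, the next value $d^+$ of $d$ obeys
$$d^+\le\|\widetilde A-A\|_{\rm av}+\xi+2^{-T}\le\tfrac12d+C_2(\xi+\zeta),$$
with $C_2=C_2(\rho,\kappa)$. Initially $d\le\sqrt N$. Iterating $T$ times and using $\|\widehat A-A\|_{\rm av}\le d+\xi$ proves (8). If $A\in\mathcal K$, then $A$ is slow and $\xi=0$. ∎

**Remark 2 (finite windows).** Suppose each window contains $L\ge N+\log M$ independent Gaussian samples. The standard covariance bound [21, Thm. 4.6.1] and a union bound give
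$$\max_m\|\widehat R_m-R_m\|\lesssim\sqrt{(N+\log M)/L}$$
with probability at least $1-2e^{-N}$. Let $A\in\mathcal K$, keep the other hypotheses of Theorem 4, and let $L$ be at least a large multiple of $(N+\log M)/\gamma^2$. For $T\ge\log_2L$, the mean squared error per node then satisfies
$$\frac1N\|\widehat A-A\|_{\rm av}^2\lesssim\frac{N+\log M}{\gamma^2L}.$$

## VI. Conclusions

A directed network need not stay fixed for even two windows to be blindly identifiable. With $K\ge2$ degrees of freedom per edge, the generic threshold is exactly $2K+1$ windows, and the drift itself resolves the permutation ambiguity. For band-limited networks of norm at most $\rho<1$ and bounded, suitably diverse variances, dimension-free stability takes order $K\log N$ windows. A globally convergent polynomial-time algorithm attains this order.

Three questions remain open here. Theorem 1 does not compare a sparse model with competitors that have more coefficients, although Theorem 2 does so under its stronger assumptions. No efficient algorithm is given at $M=2K+1$. Finally, Algorithm 2 processes the whole record, and a causal version would need a separate analysis.

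## Appendix

### A. Proof of Proposition 1

Put $\delta:=\max_m\|E_m\|$ and $\varepsilon^2:=\langle\|E_m\|_F^2\rangle_J$. The constant $\eta\le1/400$ is chosen first, and $c$ is then taken small enough in terms of $\eta,\rho,\kappa$.

*Whitening.* Let $\bar\Sigma:=\langle\Sigma_m\rangle_J$, with diagonal entries $\bar\sigma_i$. For small $c$, we have $\|S\|^2\le8\kappa$ and $\|S^{-1}\|\lesssim1$. The matrix $G:=SW^{-1}\bar\Sigma^{1/2}$ satisfies
$$GG^\top=I-S\langle E_m\rangle_JS .$$
Write $G=(GG^\top)^{1/2}U$ with $U=[u_1,\dots,u_N]$ orthogonal. Then $G-U$ and $G^{-\top}-U$ have spectral norm $\lesssim\delta$ and Frobenius norm $\lesssim\varepsilon$. With $\Lambda_m:=\Sigma_m\bar\Sigma^{-1}$, it follows that
$$X_m=U\Lambda_mU^\top+F_m,\qquad\max_m\|F_m\|\lesssim\delta,\qquad\langle\|F_m\|_F^2\rangle_J\lesssim\varepsilon^2 .$$
Since $W=\bar\Sigma^{1/2}G^{-1}S$, the transposed rows of $W$ are
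$$w_i=\bar\sigma_i^{1/2}S(u_i+r_i),\qquad\|r_i\|\lesssim\delta,\qquad\sum_i\|r_i\|^2\lesssim\varepsilon^2.\tag{10}$$

Entry $j$ of $w_j$ is one, and its other entries have magnitude at most $\rho$. Therefore $\eta$ and $c$ can be chosen so that the following holds. If $u$ is a unit vector with $\sin\angle(u,u_j)\le5\sqrt\eta$, then entry $j$ of $Su$ is strictly largest in magnitude, and
$$\big\|Su/[Su]_j-w_j\big\|\lesssim\sin\angle(u,u_j)+\|r_j\|.\tag{11}$$
Entry $i$ of (10) also gives $|v_i^\top(u_i+r_i)|\ge1/(\sqrt8\,\kappa)$. Hence $(v_i^\top u_i)^2\ge\beta$ for small $c$.

*Subspace.* Define $\mathcal D_0$ like $\mathcal D$, with $U\Lambda_mU^\top$ in place of $X_m$. By (3), for $i\ne j$,
$$\big\langle([\Lambda_m]_{ii}-[\Lambda_m]_{jj})^2\big\rangle_J\ge2\gamma^2/\kappa^2 .$$
So the kernel of $\mathcal D_0$ is spanned by the matrices $u_iu_i^\top$, and its other singular values are at least $\sqrt2\gamma/\kappa$. Let $\Pi$ project onto this kernel.

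Since $\|\mathcal D-\mathcal D_0\|\lesssim\delta$, all but the $N$ smallest singular values of $\mathcal D$ are at least $\gamma/\kappa$. For $P\in\ker\mathcal D_0$ this gives
$$\|P-\widehat\Pi P\|_F\le\frac\kappa\gamma\big\langle\|[F_m,P]\|_F^2\big\rangle_J^{1/2}.$$
The two projectors have equal rank, so $\delta':=\|\widehat\Pi-\Pi\|\lesssim\delta/\gamma$. Take $c$ small enough that $\delta'\le\beta\eta/4$. Put $\nu_i:=\|(\widehat\Pi-\Pi)(u_iu_i^\top)\|_F\le\delta'$. Because $\|[F_m,u_iu_i^\top]\|_F\le2\|F_mu_i\|$,
$$\sum_i\nu_i^2\lesssim\varepsilon^2/\gamma^2.\tag{12}$$

*Initialization.* The matrix $Q:=\widehat\Pi(v_iv_i^\top)$ is within $\delta'$ of $\sum_jp_ju_ju_j^\top$, where $p_j:=(v_i^\top u_j)^2$. The $p_j$ sum to one, so Weyl's inequality gives $\dim\mathcal E_i\le4/\beta$.

Next, $\|(Q-p_iI)u_i\|\le\delta'$ and $p_i\ge\beta$. So $u_i$ is within $2\delta'/\beta\le\eta/2$ of $\mathcal E_i$, and some net point $u$ is within $2\eta$ of $u_i$. This point has $\|\widehat\Pi(uu^\top)\|_F\ge1-4\eta^2-\delta'$, and it passes both tests in S3.

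Conversely, any accepted $u$ satisfies
$$\max_j(u^\top u_j)^2\ge\sum_j(u^\top u_j)^4=\|\Pi(uu^\top)\|_F^2\ge1-10\eta .$$
Thus $\sin\angle(u,u_j)\le5\sqrt\eta$ for some $j$, and the largest-entry test forces $j=i$.

*Refinement.* Let $s:=\sin\angle(u,u_i)\le5\sqrt\eta\le1/4$. Since $\|uu^\top-u_iu_i^\top\|_F=\sqrt2\,s$,
$$\widehat\Pi(uu^\top)u=\sum_j(u^\top u_j)^3u_j+z,\qquad\|z\|\le\nu_i+2\delta's .$$
This vector has norm at least $1/2$. Its component orthogonal to $u_i$ has norm at most $s^3+\|z\|$. The next value of $s$ therefore satisfies
$$s^+\le2s^3+4\delta's+2\nu_i\le s/2+2\nu_i\le5\sqrt\eta .$$
After $T$ steps, $s\le2^{-T}+4\nu_i$. Square (11), sum over the nodes, and use (10) and (12). ∎

### B. Proof of Lemma 1

Differentiating (1) gives
$$W_l\dot R_lW_l^\top=V_l\Sigma_l+\Sigma_lV_l^\top+\dot\Sigma_l,\qquad V_l:=\dot A_lW_l^{-1}.$$
It suffices to show that the Jacobian of $(A,(\Sigma_l)_{l\ne m})\mapsto(R_l)_{l\ne m}$ has full column rank at one point. A maximal minor is then a nonzero rational function over $\mathbb F$, so it is nonzero at every generic point.

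At $A=0$, the off-diagonal equations separate over pairs of nodes. With $f:=\dot a_{ij}\in\mathcal U_{K_{ij}}$ and $g:=\dot a_{ji}\in\mathcal U_{K_{ji}}$, they read
$$\sigma_{jl}f(l)+\sigma_{il}g(l)=0 .\tag{13}$$
By (4), at least $K_{ij}+K_{ji}$ windows $l\ne m$ are available. Set $(\sigma_{jl},\sigma_{il})=(1,0)$ on $K_{ij}$ of them and $(0,1)$ on $K_{ji}$ others. The Haar property then forces $f=g=0$.

Some maximal minor of (13) is thus a nonzero polynomial in the variances. Hence (13) has only the zero solution for almost all positive variances, simultaneously for all pairs. At such a point $\dot A=0$, and the diagonal equations give $\dot\Sigma_l=0$ for $l\ne m$. ∎

### C. Proof of necessity in Corollary 1

The parameter space has dimension $N(N-1)K+NM$. The data have dimension $N(N-1)M/2+NM$. If $M<2K$, the first exceeds the second. The constant rank theorem then gives fibers of positive dimension on the nonempty open set where the Jacobian has maximal rank.

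Let $M=2K$, so that the Jacobian is square. Consider a network with constant $W$. The entries of $V=\dot AW^{-1}$ lie in $\mathcal U_K$. If $\dot R=0$, each pair $(V_{ij},V_{ji})$ with $i\ne j$ solves (13) on $2K$ windows. For almost all variances, $V$ is therefore diagonal. Since $\dot A=VW$ has zero diagonal and $W$ has unit diagonal, $V=0$, and then $\dot\Sigma=0$. So the Jacobian is invertible at this network for almost all variances.

Take $a_{12}=a_{21}=1/2$ and no other edges. Step 4 of Theorem 1 constructs a twin with $a'_{12}=a'_{21}=2$, whose variances are a permuted rescaling of the original ones. Choose the variances so that both Jacobians are invertible. By the inverse function theorem, disjoint neighborhoods of the two models map onto a common open set of data. Identifiability thus fails on a set of positive measure. ∎

### D. Proof of Lemma 2

The vectors $(\cos k\theta_m)_m$, for $0\le k<M$, form an orthogonal eigenbasis of $\nabla^\top\nabla$, with eigenvalues $4\sin^2(\pi k/2M)$. Also $2k/M\le2\sin(\pi k/2M)\le\pi k/M$. If $f$ is the orthogonal projection of $h\in\mathbb R^M$ onto $\mathcal U_K$, it follows that
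$$\|\nabla f\|\le\Omega\|f\|,\qquad\|h-f\|\le\frac M{2K}\|\nabla h\|.\tag{14}$$
Applying the first inequality entrywise proves the second claim of (a).

For the first claim, fix unit vectors $u,v$. Then $u^\top A_mv=p(\theta_m)$ for an even trigonometric polynomial $p$ of degree less than $K$. Every point of the circle is within $\pi/(2M)$ of some $\pm\theta_m$. Bernstein's inequality $\|p'\|_\infty\le K\|p\|_\infty$ gives
$$\|p\|_\infty\le\rho+\tfrac12\Omega\|p\|_\infty .$$
Thus $\|p\|_\infty\le2$, and $|p(\theta_{m+1})-p(\theta_m)|\le2\Omega$.

For (b), note that $C_m=I+\Delta_mW_m^{-1}$. Therefore
$$\nabla C_m=(\nabla\Delta_m)W_{m+1}^{-1}+\Delta_mW_{m+1}^{-1}(\nabla A_m)W_m^{-1}.$$
This gives $\|\nabla C_m\|\lesssim\Omega$, which proves the spectral norm bound. It also gives $\|\nabla C\|_{\rm av}\lesssim\|\nabla\Delta\|_{\rm av}+\Omega\|\Delta\|_{\rm av}$. For $m,l$ in a block $J$, the Cauchy–Schwarz inequality yields
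$$\|C_m-C_l\|_F^2\le b\sum_{k:\ k,k+1\in J}\|\nabla C_k\|_F^2 .$$
Averaging over $m$, and summing over $l\in J$ and over the blocks, completes the proof. ∎

### E. Proof of Lemma 3

Put $H:=C^{-1}$, and write $C^{-1}ZC=D+O$, where $D=\operatorname{Diag}(d_j)$ and $O$ has zero diagonal. Then $HZ-DH=OH$. With $z_i$ the diagonal entries of $Z$, this gives
$$\sum_{j,i}H_{ji}^2\,\mathbb E(z_i-d_j)^2\lesssim\mathbb E\|O\|_F^2 .$$
For each $j$, let $p(j)$ minimize $\mathbb E(z_i-d_j)^2$ over $i$. Distinct signs are at distance $\sqrt2$ in $L^2$, so $\mathbb E(z_i-d_j)^2\ge1/2$ for $i\ne p(j)$. Hence
$$\sum_j\sum_{i\ne p(j)}H_{ji}^2\lesssim\mathbb E\|O\|_F^2 .$$
Since $I-A=H(I-A')$, the rows $w_j$ of $I-A$ and $w'_j$ of $I-A'$ satisfy
$$w_j=h_jw'_{p(j)}+r_j,\qquad h_j:=H_{j,p(j)},\qquad\sum_j\|r_j\|^2\lesssim\mathbb E\|O\|_F^2 .$$

If $p(j)=j$, entry $j$ gives $|1-h_j|\le\|r_j\|$. Hence $\|w_j-w'_j\|\le3\|r_j\|$.

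If $p(j)\ne j$, entries $j$ and $p(j)$ give
$$1\le\rho|h_j|+\|r_j\|,\qquad|h_j|\le\rho+\|r_j\| .$$
Together these force $\|r_j\|\ge1-\rho$. Hence $\|w_j-w'_j\|\le2\le2\|r_j\|/(1-\rho)$.

Squaring and summing over $j$ proves the lemma. ∎

### F. Proof of Proposition 2

Let $v>0$ be the variance of the law. For $i\ne j$, the second-moment matrix of $(\sigma_{im},\sigma_{jm})$ has least eigenvalue $v$. Consider a block of at least $n$ windows. By Hoeffding's inequality, each entry of the empirical second-moment matrix deviates from its mean by more than $v/4$ with probability at most $2\exp(-nv^2/(8\kappa^4))$. So (3) holds on the block for all pairs, with $\gamma^2=\min\{v/2,1\}$, except with probability at most
$$3N^2\exp\big(-nv^2/(8\kappa^4)\big).$$

For (a), let $n$ be a large multiple of $\log(NM)$. Use blocks with lengths between $n$ and $2n$, and take a union bound over them.

For (b), let $n$ be a large multiple of $\log N$, so that a good block of length $n$ exists. Repeat it periodically, and merge any final incomplete block with its predecessor. This reduces $\gamma^2$ by at most a factor of two. ∎
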